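# Converting Nearly Optimal Dominant-Strategy Auctions into Learning Algorithms

Claude

*Autonomous unpublished manuscript*

### Abstract

Lahaie and Parkes converted learning algorithms into combinatorial auctions in which truthful bidding is an ex-post Nash equilibrium. We give a conversion in the opposite direction for dominant strategies. Take any finite class of monotone valuations with values in $[0,1]$. Let an additive bidder face a bidder who holds valuations from this class on polynomially many disjoint copies of the goods. Any mechanism for this market that is optimal and dominant-strategy, up to an inverse-polynomial error, yields an algorithm that approximately learns the class on every bundle. The algorithm uses the same kind of queries, with polynomial overhead in their number. The mechanism may be randomized, may provide incentives only in expectation, and may use private channels and arbitrary payments.

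Hence, for families that are closed under rescaled direct sums and contain the additive valuations, dominant-strategy approximation schemes with polynomially many queries exist exactly when the family is approximately learnable with polynomially many queries. We deduce an exponential communication bound at constant error for two gross-substitutes bidders. We also show that sparse polynomials have no such scheme with value and demand queries.

## 1 Introduction

A valuation over $m$ goods has exponentially many entries, and an auctioneer would like to allocate the goods without finding out all of them. Preference elicitation tries to achieve this by letting one agent's answers determine what the others are asked. Its promise is that allocating can be much easier than learning each valuation separately.

Lahaie and Parkes [11] showed that any class learnable with membership and equivalence queries can be elicited with value and demand queries, and that truthful answering can be made an ex-post Nash equilibrium. They emphasize that the valuations need not be learnable from the value and demand queries themselves. They also ask for classes where elicitation is easier than learning.

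The sealed-bid Vickrey auction offers a stronger guarantee: truthfulness is best whatever the other agents do. We ask how much of the advantage of elicitation over learning survives under this guarantee. For nearly optimal allocation, in families closed under direct sums that contain the additive valuations, at most a polynomial advantage survives.

Our main result (Theorem 2) converts mechanisms into learners. Let $\mathcal V$ be any finite class of monotone valuations with values in $[0,1]$, and take $K=\mathrm{poly}(m,1/\gamma)$ copies of the goods. One agent is additive, and the other holds a valuation from $\mathcal V$ on each copy. Suppose a mechanism makes $q$ queries, loses at most 1 in expected welfare, and makes truthfulness dominant up to 1 in expected utility. Then $\mathcal V$ can be learned to within $\gamma$ on every bundle with $q\cdot\mathrm{poly}(m,1/\gamma)$ queries of the same kind. This holds for value queries, demand queries and unrestricted communication. If the auctioneer's messages are public, the second agent can be replaced by $K$ agents with valuations in $\mathcal V$ itself. Together with an easy converse, the conversion gives the equivalence stated in the abstract (Theorem 4).

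The proof rests on the order in which information is disclosed. If $\mathcal V$ is hard to learn, the mechanism must tell the second agent something about the first agent's bid on a copy before it can settle that copy. When half of the copies have been exposed in this way, the second agent is still uncommitted on the rest. He can then shift the first agent's share by an amount of order $\sqrt K$ without contradicting himself. The first agent can switch this reaction off by withdrawing from a single copy, at constant cost. For large $K$, no payments can reconcile these two facts.

We give two applications. For an additive bidder and a matroid-rank bidder, Vickrey's outcome needs only linearly many bits in ex-post equilibrium, but a small constant error in dominant strategies needs exponentially many (Theorem 5). Among the languages treated in [11], XOR bids can be elicited in dominant strategies with polynomially many value and demand queries, while sparse polynomials cannot (Theorem 6).

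All our bounds count queries. We make no claim about the running time of the learners.

**Related work.** Blum et al. [5] compare elicitation and learning without incentives, and give classes that are easy for one task and hard for the other. Nisan and Segal [12] show that gross-substitutes valuations can be allocated optimally with polynomial communication. Balcan and Harvey [2] show that these valuations have no short approximate descriptions. In ex-post equilibrium, then, elicitation can be exponentially easier than learning.

Rubinstein et al. [14] gave the first exponential separation between ex-post and dominant-strategy communication. Dobzinski, Ron and Vondrák [8] proved such a separation for exact welfare maximization with gross substitutes. They name private channels and dominant strategies in expectation as directions for further work. Dobzinski [6] had shown that there is no such separation for deterministic two-bidder mechanisms on sufficiently rich domains.

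The closest result is due to Qiu [13]. Besides polynomial-factor lower bounds for deterministic mechanisms with many bidders, he shows that a $0.9999$-approximation for two weighted matroid-rank bidders needs exponential communication. That theorem concerns distributions over deterministic, exactly dominant-strategy blackboard mechanisms that are individually rational and make no negative transfers. Our Theorem 5 removes these restrictions, although its constant is closer to 1. All of these earlier lower bounds concern particular domains, whereas our conversion applies to every class and preserves the type of query.

We use several known ideas. Strategies that react to another agent's messages are the obstruction in [14, 8, 13], and [14] already uses two independent copies of an index-like problem. Dobzinski, Nisan and Oren [7] recover a valuation from the allocations of an exact *simultaneous* protocol by varying the opponent. We also use weak monotonicity [4] and the minimax argument for hard-core distributions [9].

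## 2 The Models

### 2.1 Query Learning

Let $M$ be a set of $m$ goods. A *valuation* is a monotone function $v:2^M\to\mathbb R$ with $v(\emptyset)=0$. All classes of valuations are finite, but the overhead of our conversion does not depend on their cardinality. For valuations $u$ and $v$ on disjoint sets of goods, the *direct sum* is $(u\oplus v)(S\cup T)=u(S)+v(T)$.

We consider three kinds of queries.

- A *value query* presents a bundle $S$ and returns $v(S)$.
- A *demand query* presents prices $p$ and an ordering of the bundles. It returns the first bundle that maximizes $v(S)-p(S)$. One may allow arbitrary bundle prices or only item prices. Placing a proposed bundle first gives a valid answer to the demand query of [11].
- A *bit query* asks an arbitrary yes-or-no question about $v$. Counting bit queries amounts to counting the bits that an agent sends in an unrestricted protocol.

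Fix any selection of these as the *query model*. The model is unaffected by a change of monetary unit. The only other property we need is *substitution*: if $u$ is known, a query to $v\oplus u$ can be answered with one query to $v$.

Substitution is immediate for value and bit queries. For a demand query, give $T$ the price $\min_U[p(T\cup U)-u(U)]$, shifted by a constant if desired. Order the bundles $T$ by their earliest minimizing completion $T\cup U$. Item prices remain item prices under this operation.

**Definition 1** *A class $\mathcal V$ is **$\gamma$-learnable with $Q$ queries** if some randomized algorithm makes at most $Q$ queries and, for every $v\in\mathcal V$, outputs with probability at least $9/10$ a function $\tilde v$ with $|\tilde v(S)-v(S)|\le\gamma$ for all $S$.*

### 2.2 Preference Elicitation with Incentives

A *mechanism* is a finite game run by a randomizing auctioneer. She sends private messages to the agents, each containing a query, and receives answers that need not be true. She ends by choosing an allocation and arbitrary payments. Utilities are quasi-linear and agents are risk neutral.

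An agent's *view* is the sequence of messages that the agent has received and sent. A strategy maps views to answers, possibly at random. The *cost* of a mechanism is the largest expected number of queries over all profiles, under truthful answers. Messages from the auctioneer are free. A blackboard protocol is the special case in which she forwards everything that she hears.

**Definition 2** *A mechanism is **$\varepsilon$-optimal** if, on every profile, truthful answers give expected welfare within $\varepsilon$ of the maximum. It is **$\varepsilon$-dominant** if, for every agent, every valuation of that agent and all strategies of the others, no strategy improves on truthful answering by more than $\varepsilon$ in expected utility.*

**Definition 3** *Let $\mathcal A$ and $\mathcal V$ be classes on $M$. The **$K$-fold market** has $K$ disjoint copies of $M$. One agent, Alice, has a direct sum of $K$ valuations from $\mathcal A$.*

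- *In the **private** market there is one other agent, Bob, who has a direct sum of $K$ valuations from $\mathcal V$.*
- *In the **public** market there are $K$ other agents, the $k$th having a valuation from $\mathcal V$ on copy $k$. Every message that the auctioneer sends to one of them is seen by all $K$.*

In the public market we call the $K$ agents collectively Bob. They can carry out any pure strategy of Bob, since each of them can compute the others' answers from the auctioneer's messages. Alice's incentive inequalities extend to mixtures of these strategies by linearity. The proofs below therefore treat both markets at once.

## 3 Reading Valuations from Allocations

An optimal allocation reveals how welfare responds to a small change in Alice's bid. We first show that such responses determine Bob's valuation. In the next definition, $\mathcal A$ has values in $[0,1]$.

**Definition 4** *A **probe** is a triple $\pi=(a,d,\theta)$, where $a$ and $d$ are set functions on $M$ and $\theta\in[-1,1]$. Writing $a_t=a+td$, we require $a_1,a_2\in\mathcal A$. For a valuation $v$, let*
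$$W(t)=\max_{T\subseteq M}\,[a_t(T)+v(M\setminus T)].$$
*The pair $(v,\pi)$ is **$\kappa$-regular** if $W$ is affine on $[0,3]$ and its slope $z$ satisfies $|z-\theta|\ge\kappa$. Its **label** is then $b=\operatorname{sign}(z-\theta)$.*

Since $d=a_2-a_1$, we have $|d(T)|\le1$ for all $T$.

**Lemma 1** *If $(v,\pi)$ is $\kappa$-regular, $t\in\{1,2\}$, and $T,T'$ are disjoint bundles, then*
$$|d(T)-z|\le W(t)-a_t(T)-v(T').$$
*In particular, $|z|\le1$.*

**Proof:** By monotonicity of $v$,
$$W(t)\pm z=W(t\pm1)\ge a_t(T)\pm d(T)+v(T').$$
Rearranging gives the inequality. At an optimal allocation it gives $z=d(T)$. $\square$

**Lemma 2** *Let $\mathcal V$ have values in $[0,1]$ and let $0<\gamma<1$. Consider either of the following cases.*

*(a) $N=\lceil m^2/\gamma\rceil$ and $\kappa=1/(6mN)$. The class $\mathcal A$ consists of the additive valuations whose item values are multiples of $1/(3N)$ in $[0,1]$.*

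*(b) $N=\lceil1/\gamma\rceil$ and $\kappa=1/(12N)$. The class $\mathcal A$ consists of the XOR bids with at most two atoms, whose values are multiples of $1/(3N)$ in $[0,2]$.*

*Divide the values of both classes by $m$ in case (a), and by $2$ in case (b). Then there is a set $\Pi$ of at most $2^m mN$ probes with the following property. From any labeling of $\Pi$ that is correct on the probes $\kappa$-regular for $v$, one can compute the original $v$ to within $\gamma$ on every bundle.*

**Proof:** Split $[0,1]$ into the windows $[i/N,(i+1)/N]$ for $0\le i<N$. Parametrize window $i$ by $p=(i+t/3)/N$ with $t\in[0,3]$. Fix a nonempty bundle $S$. Below, $v$ and Alice's bids are written in the original units.

(a) Let Alice value each good outside $S$ at 1 and each good in $S$ at $p$. It is optimal to give her all goods outside $S$. Hence
$$mW(t)=m-|S|+f(p),\qquad f(p)=\max_{U\subseteq S}\,[v(U)+p|S\setminus U|].$$
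The function $f$ is convex and piecewise linear, with slopes in $\{0,\dots,m\}$. It satisfies $f(0)=v(S)$ and $f(1)=|S|$, so
$$v(S)=|S|-\int_0^1f'(p)\,dp.$$

For each window, include $m$ probes, with thresholds $\theta=(c-\frac12)/(3mN)$ for $c=1,\dots,m$. If $f$ has constant slope $\sigma$ on the window, then $z=\sigma/(3mN)$. All $m$ probes are then $\kappa$-regular, and exactly $\sigma$ of their labels are positive.

Estimate $f'$ on each window by its number of positive labels. At most $m$ windows have a breakpoint in their interior, and each contributes an error of at most $m/N$. The total error is at most $m^2/N\le\gamma$.

(b) For $S\ne M$, let Alice bid $1$ on $M\setminus S$ and $1+p$ on $M$. For $S=M$, let her bid $p$ on $M$. In both cases $2W(t)$ equals $\max\{v(S),p\}$ plus a constant.

Take $\theta=1/(12N)$. Windows below $v(S)$ give $z=0$, and windows above it give $z=1/(6N)$. All of these probes are $\kappa$-regular, and at most one window remains. The fraction of negative labels is therefore within $1/N$ of $v(S)$. $\square$

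## 4 From Preference Elicitation to Learning

We fix the following setting for Lemma 3 and Theorem 1.

- The class $\mathcal A$ has values in $[0,1]$ and contains the zero valuation. The class $\mathcal V$ is arbitrary, and $\Pi$ is a finite set of probes.
- The parameters satisfy $0<\kappa\le1$ and $K\ge(150/\kappa)^2$. "Regular" means $\kappa$-regular.
- The $K$-fold market, private or public, has a $1$-dominant, $1$-optimal mechanism of cost at most $q$, where $q\ge1$.

Put $\delta=1/(32K^5)$. A *predictor* is a deterministic algorithm that makes at most $q/\delta$ queries to $v\in\mathcal V$ and outputs a function $g_v:\Pi\to\{-1,0,1\}$. It must finish its queries without knowing which probe will be tested.

**Lemma 3** *For every distribution $\nu$ on the regular pairs in $\mathcal V\times\Pi$, some predictor satisfies $\mathbb E_\nu[b\,g_v(\pi)]>\delta$.*

**Proof:** Suppose that every predictor has correlation at most $\delta$ under $\nu$. The same then holds for random mixtures of predictors. We construct a strategy of Bob that violates Alice's incentive inequalities.

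*Step 1: the experiments.* Draw $(v^k,\pi^k)$ independently from $\nu$ for $k=1,\dots,K$. Write $\pi^k=(a^k,d^k,\theta_k)$, and let $z_k$ and $b_k$ be the slope and label of pair $k$. Let $\boldsymbol\pi=(\pi^1,\dots,\pi^K)$, and let $v^{-k}$ list the valuations other than $v^k$. Bob's valuation is $\mathbf v=v^1\oplus\dots\oplus v^K$.

We compare $K+1$ experiments, all with truthful answers.

- In experiment $0$, Alice's valuation $A_0$ is $a^k_1$ on every copy $k$.
- In experiment $j\ge1$, her valuation $A_j$ is zero on copy $j$ and $a^k_2$ on every other copy $k$.

Write $\mathbb P_x$ and $\mathbb E_x$ for probabilities and expectations in experiment $x$. Let $X=(X_1,\dots,X_K)$ be Alice's bundle, and put
$$D=\sum_kd^k(X_k),\qquad Z=\sum_kz_k,\qquad\Theta=\sum_k\theta_k.$$
The welfare loss is a sum of nonnegative losses on the copies, and its expectation is at most 1. Lemma 1 therefore gives
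$$\mathbb E_0|D-Z|\le1,\qquad\mathbb E_j|D-Z|\le3\quad(j\ge1).\tag{1}$$
The additional 2 accounts for copy $j$.

Bob's complete view alternates between auctioneer messages and answers, and we let it end with a closing message from the auctioneer. For a prefix $h$ of a view, let $\lambda_x(h)$ be the probability in experiment $x$ that Bob receives the messages in $h$ if he gives the answers in $h$. This number depends on $\boldsymbol\pi$ but not on $\mathbf v$, and
$$\mathbb P_x(\text{the view begins with }h\mid\boldsymbol\pi,\mathbf v)=\lambda_x(h)\,\mathbf 1[\mathbf v\text{ agrees with the answers in }h].\tag{2}$$
The same kind of factorization holds for a complete view together with $X$.

This has two consequences. First, given $\boldsymbol\pi$ and $h$, the law of $\mathbf v$ is its law given $\boldsymbol\pi$, conditioned on agreeing with $h$. This law does not depend on the experiment. Second, given $\boldsymbol\pi$ and the complete view, $X$ is independent of $\mathbf v$.

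Say that copy $j$ is *exposed* at $h$ if some prefix $h'$ of $h$, possibly $h$ itself, satisfies
$$\lambda_j(h')\le\lambda_0(h')/K.$$
No copy is exposed at the empty prefix, and appending an answer exposes no new copy.

Let $H$ be the shortest prefix of the view at which at least $K/2$ copies are exposed. If there is none, let $H$ be the complete view. In both cases $H$ ends with an auctioneer message. Let $H^-$ be $H$ without that message, and let $J$ be the set of copies not exposed at $H^-$. Then $|J|>K/2$. Given $\boldsymbol\pi$, for each possible value $h$ of $H$, the event $H=h$ is exactly the event that the view begins with $h$.

Let $F_j$ be the event that $j$ is exposed at $H$. Summing (2) over the minimal prefixes at which $j$ is exposed gives
$$\mathbb P_j(F_j)\le1/K.\tag{3}$$

*Step 2: unexposed labels are nearly unbiased.* Define
$$B_k(h)=\mathbb E[\,b_k\mid\boldsymbol\pi,\ v^{-k},\ \mathbf v\text{ agrees with }h\,].$$
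We claim that
$$\mathbb E_0\big[\mathbf 1[k\in J]\,|B_k(H)|\big]\le\frac1{2K^2}.\tag{4}$$

Put $\beta=1/(4K^2)$. Given $\boldsymbol\pi$ and $v^{-k}$, call $h$ *critical* if it is a minimal prefix with $|B_k(h)|\ge\beta$. Let $C$ be the event that the view has a critical prefix. On $C$, let $G$ be the sign of $B_k$ at that prefix. Otherwise let $G=0$. Then
$$\mathbb E_k[b_kG]\ge\beta\,\mathbb P_k(C).$$

Consider the following random predictor for an unknown $v^k$. It draws the other $K-1$ pairs and simulates experiment $k$, answering Bob's queries by substitution. It can do so because $A_k$ does not depend on $\pi^k$. It then outputs $G$ as a function of $\pi^k$, using 0 wherever $G$ is undefined. If the simulation needs more than $q/\delta$ queries, it stops and outputs the zero function.

By Markov's inequality, it stops early with probability at most $\delta$. Our supposition thus gives $\mathbb E_k[b_kG]\le2\delta$, and so $\mathbb P_k(C)\le2\delta/\beta$.

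Now suppose that $k\in J$ and $|B_k(H)|\ge\beta$. Since $B_k(H)=B_k(H^-)$, some prefix $h$ of $H^-$ is critical. Copy $k$ is not exposed at $h$, so $\lambda_0(h)<K\lambda_k(h)$. Summing (2) over the critical prefixes that satisfy this inequality gives
$$\mathbb P_0\big(k\in J,\ |B_k(H)|\ge\beta\big)\le K\,\mathbb P_k(C)\le\frac{2K\delta}\beta=\frac1{4K^2}.$$
Adding $\beta$ for the remaining outcomes proves (4).

We use (4) through the following *replacement rule*. Fix $l$, and let $R$ be a function of $(\boldsymbol\pi,H,v^l,b_1,\dots,b_K)$ with $|R|\le c$. Replacing the labels $b_k$, for $k\in J\setminus\{l\}$, by fresh independent uniform signs changes $\mathbb E_0R$ by at most $c/(2K)$. If $R$ does not have $v^l$ as a separate argument, the same bound holds when all labels in $J$ are replaced.

To prove the rule, replace the labels one at a time. At step $k$ the current function can be written as $R_0+b_kR_1$ with $|R_1|\le c$. Here $R_0$ and $R_1$ depend only on $\boldsymbol\pi$, $H$, $v^{-k}$ and the earlier fresh signs. The expectation changes by
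$$\big|\mathbb E_0[\mathbf 1[k\in J]\,b_kR_1]\big|=\big|\mathbb E_0[\mathbf 1[k\in J]\,B_k(H)R_1]\big|\le\frac c{2K^2},$$
and there are at most $K$ steps.

*Step 3: Bob can still move the allocation at $H$.* With $\operatorname{sign}(0)=0$, define
$$\varphi=\operatorname{sign}\Big(\sum_{k\in J}b_k\Big),\qquad\bar\varphi=\mathbb E[\varphi\mid\boldsymbol\pi,H],\qquad\psi=\frac{\varphi-\bar\varphi}2.$$
By Step 1, $\psi$ is the same function of $(\boldsymbol\pi,H,\mathbf v)$ in every experiment. It satisfies $|\psi|\le1$ and $\mathbb E[\psi\mid\boldsymbol\pi,H]=0$. We claim that every event $F$ determined by $(\boldsymbol\pi,H)$ satisfies
$$\mathbb E_0[\mathbf 1_F\,\psi D]\ge30\,\mathbb P_0(F)-2.\tag{5}$$

Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and let $s_r=\mathbb E|\xi_1+\dots+\xi_r|$. The sum has second moment $r$ and fourth moment at most $3r^2$, so Hölder's inequality gives $s_r\ge\sqrt{r/3}$. In particular,
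$$\kappa s_{|J|}\ge\kappa\sqrt{K/6}\ge60.$$
By symmetry, $\mathbb E\operatorname{sign}(b+\xi_2+\dots+\xi_r)=b\,s_r/r$ for $b=\pm1$.

Apply the replacement rule to $R=\mathbf 1_F\,\varphi\,(z_l-\theta_l)$, with $c=2$. After replacement, the average of $R$ over the fresh signs is zero if $l\notin J$. If $l\in J$, it is
$$\mathbf 1_F\,\frac{s_{|J|}}{|J|}\,b_l(z_l-\theta_l)\ \ge\ \mathbf 1_F\,\frac{\kappa s_{|J|}}{|J|}.$$
Summing over $l$ gives
$$\mathbb E_0[\mathbf 1_F\,\varphi\,(Z-\Theta)]\ge60\,\mathbb P_0(F)-1.$$

Next apply the rule to $R=\operatorname{sign}(\bar\varphi)\,\varphi$, replacing all labels in $J$. The result has mean zero, so $\mathbb E_0|\bar\varphi|\le1/(2K)$. Since $|Z-\Theta|\le2K$, we obtain
$$\mathbb E_0[\mathbf 1_F\,\psi\,(Z-\Theta)]\ge30\,\mathbb P_0(F)-1.$$
The term $\Theta$ contributes nothing, because it is determined by $\boldsymbol\pi$. By (1), replacing $Z$ with $D$ costs at most 1. This proves (5).

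*Step 4: some copy is often exposed at $H$.* Let $F$ be the event that fewer than $K/2$ copies are exposed at $H$. On this event $H$ is the complete view, so $D$ and $\psi$ are independent given $(\boldsymbol\pi,H)$. The left side of (5) is then zero, and hence $\mathbb P_0(F)\le1/15$.

The expected number of copies exposed at $H$ is therefore at least $7K/15$. Fix a copy $j$ with $\mathbb P_0(F_j)\ge7/15$. By (5),
$$\mathbb E_0[\mathbf 1_{F_j}\,\psi D]\ge12.\tag{6}$$

*Step 5: Bob's strategy.* For each fixed $\boldsymbol\pi$, define the following mixed strategy. Bob draws a valuation from the law of $\mathbf v$ given $\boldsymbol\pi$, and answers according to it until his view reaches $H$. If $j$ is not exposed at $H$, he continues in the same way. If $j$ is exposed, he draws a new valuation with density $1+\psi$ relative to the law of $\mathbf v$ given $(\boldsymbol\pi,H)$. He answers all remaining queries according to the new valuation.

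Let $\tilde{\mathbb E}_x$ denote expectation when Alice answers according to $A_x$ against this strategy, averaged also over $\boldsymbol\pi$. By the factorization in Step 1, the joint law of $\boldsymbol\pi$, Bob's final valuation, his view and $X$ has density $1+\mathbf 1_{F_j}\psi$ relative to $\mathbb P_x$. Using (1) and (6) for $x=0$, and using (1), (3) and $|D|\le K$ for $x=j$, we get
$$\tilde{\mathbb E}_0D\ge\mathbb EZ+11,\qquad\tilde{\mathbb E}_jD\le\mathbb EZ+4.\tag{7}$$

On the other hand, for each $\boldsymbol\pi$, type $A_0$ gains at most 1 by imitating $A_j$ against this strategy. Likewise, type $A_j$ gains at most 1 by imitating $A_0$. When we add these two inequalities, the payments cancel. Averaging over $\boldsymbol\pi$ gives
$$\tilde{\mathbb E}_0[(A_j-A_0)(X)]\le\tilde{\mathbb E}_j[(A_j-A_0)(X)]+2.$$
Since $(A_j-A_0)(X)=D-a^j_2(X_j)$ lies in $[D-1,D]$, it follows that
$$\tilde{\mathbb E}_0D\le\tilde{\mathbb E}_jD+3.$$
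This contradicts (7). $\square$

The proof uses only Alice's incentives. Moreover, Bob's answers in any one run agree with a single valuation in his class. A rule that enforces consistent bidding therefore does not affect the argument.

> Given: the class $\mathcal V$, the probes $\Pi$, and query access to an unknown $v\in\mathcal V$.
>
> 1. Find a distribution over predictors that maximizes the smallest expected correlation with the label, over all regular pairs.
> 2. Draw $\lceil2\delta^{-2}\ln(10|\Pi|)\rceil$ predictors independently from this distribution, and run each on $v$.
> 3. Label each probe with the sign of the sum of its predictions, breaking ties arbitrarily.

Figure 1: Recovering the labels of all regular probes.

**Theorem 1** *In the setting of this section, the algorithm in Figure 1 makes $O(qK^{15}\log(2|\Pi|))$ queries. For every $v\in\mathcal V$, with probability at least $9/10$ it correctly labels all probes that are regular for $v$.*

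**Proof:** There are finitely many regular pairs, and predictors produce finitely many vectors of predictions on them. By Lemma 3 and the minimax theorem, the distribution in step 1 satisfies $\mathbb E[b\,g_v(\pi)]\ge\delta$ for every regular pair $(v,\pi)$. By Hoeffding's inequality, each regular probe is mislabeled with probability at most $1/(10|\Pi|)$. A union bound gives the success probability. Each predictor makes at most $q/\delta$ queries, which gives the query bound. $\square$

**Theorem 2** *Let $\mathcal V$ be any finite class of valuations on $m$ goods with values in $[0,1]$, and let $0<\gamma<1$. Choose $\mathcal A$ and $K$ in either of two ways:*

*(a) $\mathcal A$ is the additive class of Lemma 2(a), and $K=(900mN)^2=O(m^6/\gamma^2)$;*

*(b) $\mathcal A$ is the class of two-atom XOR bids of Lemma 2(b), and $K=(1800N)^2=O(1/\gamma^2)$.*

*Suppose that the $K$-fold market, private or public, has a $1$-dominant, $1$-optimal mechanism of cost at most $q$, where $q\ge1$. Then $\mathcal V$ is $\gamma$-learnable with $q\cdot\mathrm{poly}(m,1/\gamma)$ queries in the same query model.*

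**Proof:** Rescale values and payments as in Lemma 2. The mechanism remains 1-dominant and 1-optimal, and $K=(150/\kappa)^2$. Apply Theorem 1 to the probes of Lemma 2, and recover $v$ from the labels. $\square$

In case (b) the optimal welfare is at most $3K$. Any mechanism that obtains a $1-c\gamma^2$ fraction of it, for a suitable absolute constant $c>0$, is therefore 1-optimal. The accuracy required in this case does not depend on the number of goods.

## 5 Query and Communication Complexity

The conversion from learning to dominant strategies is the usual Vickrey argument. We include it to keep track of the errors.

**Theorem 3** *Let $0<\gamma\le1/2$. Suppose that each of $n$ agents has a valuation from a class with values in $[0,1]$ that is $\gamma$-learnable with $Q$ queries. Then there is a $4\gamma$-dominant, $4n\gamma$-optimal mechanism with private channels and cost $O(nQ\log(1/\gamma))$. If the learners are deterministic and exact, there is a deterministic $0$-dominant, $0$-optimal mechanism of cost at most $nQ$.*

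**Proof:** Run each agent's learner $O(\log(1/\gamma))$ times, privately and independently of the other agents. A run that receives inconsistent answers outputs zero. Let $\tilde v_i$ be the pointwise median of agent $i$'s outputs, truncated to $[0,1]$, with $\tilde v_i(\emptyset)=0$. Choose the Vickrey allocation and payments for $\tilde v_1,\dots,\tilde v_n$.

Let $e_i=\max_S|\tilde v_i(S)-v_i(S)|$. If agent $i$ is truthful, a majority of her runs succeed except with probability $\gamma$, so $\mathbb Ee_i\le2\gamma$. She cannot affect the other manifest valuations. Up to a term that she cannot affect, her utility is
$$v_i(S_i)+\sum_{l\ne i}\tilde v_l(S_l).$$
Truthful answers bring this within $2e_i$ of its maximum over all allocations. When all agents are truthful, the welfare loss is at most $2\sum_ie_i$. For exact deterministic learners, one run suffices and $e_i=0$. $\square$

As in [11], we allow dependence on a size parameter $s$. Let $\mathcal V_{m,s}$ be finite classes of valuations on $m$ goods, with values in $[0,1]$, that increase with $s$.

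**Definition 5** *The family $(\mathcal V_{m,s})$ is **closed** if there is a polynomial $p$ with two properties.*

1. *If $v^1,\dots,v^K\in\mathcal V_{m,s}$ and $c\ge K$ is an integer, then $\frac1c(v^1\oplus\dots\oplus v^K)\in\mathcal V_{Km,\,p(c,m,s)}$.*
2. *For every positive integer $c$, each additive valuation on $m$ goods with total value at most 1 and item values that are multiples of $1/c$ lies in $\mathcal V_{m,\,p(c,m,1)}$.*

The monotone valuations written in $s$ bits as polynomials, as OR bids, or as OR$^*$ bids form closed families. So do the gross-substitutes valuations and the submodular valuations whose values have a common denominator of at most $2^s$.

**Theorem 4** *For every closed family and every query model of Section 2.1, the following are equivalent.*

1. *For all $m,s,\gamma$, the class $\mathcal V_{m,s}$ is $\gamma$-learnable with $\mathrm{poly}(m,s,1/\gamma)$ queries.*
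2. *For all $n,m,s,\varepsilon$, there is an $\varepsilon$-dominant, $\varepsilon$-optimal mechanism of cost $\mathrm{poly}(n,m,s,1/\varepsilon)$ for $n$ agents with valuations in $\mathcal V_{m,s}$.*
3. *Statement 2 holds for $n=2$.*

**Proof:** Theorem 3 with $\gamma=\varepsilon/(4n)$ shows that 1 implies 2, and 2 clearly implies 3.

Assume 3. Take the private market of Theorem 2(a) for $\mathcal V_{m,s}$, and divide all values by $Km$. Since the family is closed, both agents' valuations now lie in $\mathcal V_{Km,s'}$ for some $s'=\mathrm{poly}(m,s,1/\gamma)$. Apply statement 3 with $\varepsilon=1/(Km)$. In the original units this is a 1-dominant, 1-optimal mechanism of polynomial cost. Theorem 2 now gives statement 1. $\square$

For unrestricted communication, statement 1 says that valuations have short approximate descriptions. To see this, suppose that $Q$ bit queries suffice for $\gamma$-learning. Consider any set of valuations in the class whose pairwise distances in the maximum norm exceed $2\gamma$. Some fixed choice of coins succeeds on $9/10$ of them, so the set has at most $2^{Q+1}$ members. A maximal such set approximates every valuation in the class to within $2\gamma$. Conversely, naming a nearby member of an approximating set is a learning algorithm.

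Thus, if a closed family has a dominant-strategy approximation scheme with polynomial communication in the sense of Theorem 4, it has a deterministic sealed-bid one. Each agent names a nearby valuation from a fixed list, and the auctioneer applies Vickrey's rule. Interaction, randomization and private channels give at most a polynomial advantage over this auction.

## 6 Applications

Our conversion turns lower bounds for learning into lower bounds for mechanisms. For value and demand queries we use a version of the standard adversary argument from query learning [1].

**Lemma 4** *Let $u$ be a valuation, and let $v$ be a random valuation with $v\le u$. Suppose that $\mathbb P[v(T)\ne u(T)]\le\eta$ for every bundle $T$. Run an algorithm that makes at most $Q$ value and demand queries on both $u$ and $v$, with the same coins. Then its two outputs differ with probability at most $Q\eta$.*

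**Proof:** Fix the coins and follow the run on $u$. Associate with each query the bundle $T$ whose value is requested, or the bundle $T$ that is returned as demanded. If $v(T)=u(T)$, then $v$ gives the same answer. For a demand query this holds because $T$ keeps its utility and no other bundle gains utility. A union bound over the queries completes the proof. $\square$

In particular, an algorithm that must distinguish $u$ from $v$, and succeeds with probability $9/10$ on each, needs $Q\ge4/(5\eta)$.

### 6.1 Matroid Representations

Additive valuations and matroid rank functions both satisfy gross substitutes. With one bidder of each kind, Vickrey's outcome is easy to obtain in ex-post equilibrium. Alice reports her item values. Bob reports his demand at those prices, his value for that bundle, and his value for all goods. When Alice has a constant number of possible item values, this takes linearly many bits.

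**Theorem 5** *Let $\varepsilon_0=10^{-9}$. Consider $\bar m$ goods and two agents. One is additive with item values in $\{0,\frac25,\frac35,1\}$, and the other has a matroid rank function. Suppose that a mechanism is $\varepsilon_0\bar m$-dominant and obtains, on every profile, a $1-\varepsilon_0$ fraction of the optimal welfare in expectation.*

1. *With bit queries, its cost is $2^{\Omega(\bar m)}$.*
2. *With value and demand queries, its cost is $2^{\Omega(\bar m)}$ even if the rank function is restricted to a certain class that is exactly learnable with $O(1)$ membership and equivalence queries.*

**Proof:** Let $K=15000^2$ and $m=10\lfloor\bar m/(10K)\rfloor$. We use $K$ copies of $m$ goods, and make the remaining goods worthless. For large $\bar m$ we have $\varepsilon_0\bar m\le m$. Welfare never exceeds $\bar m$, so the mechanism is 1-dominant and 1-optimal after all values are divided by $m$.

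Let $\mathcal C$ be a maximal family of $(m/2)$-subsets of $M$ whose pairwise intersections have size at most $3m/10$. By Hoeffding's inequality, a random $(m/2)$-subset meets a fixed one in more than $3m/10$ goods with probability at most $e^{-m/100}$. Hence $|\mathcal C|\ge e^{m/100}$. For $\mathcal B\subseteq\mathcal C$, define
$$r_{\mathcal B}(S)=\min\Big\{|S|,\ \frac m2,\ \min_{C\in\mathcal B}\Big(\frac{2m}5+|S\setminus C|\Big)\Big\}.$$

This is a known type of matroid rank function [2, 3], and we verify the axioms for completeness. The function is normalized, integer-valued and monotone, with marginal values at most 1. For submodularity, consider the terms that attain the minimum at $S$ and at $T$. If they are the same term, or if one is the constant $m/2$, the inequality is immediate. The other two cases follow from
$$|S|+|T\setminus C|\ge|S\cap T|+|(S\cup T)\setminus C|$$
and, for $C\ne C'$,
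$$\frac{4m}5+|S\setminus C|+|T\setminus C'|\ \ge\ \frac m2+|C\cap C'|+|(S\cap T)\setminus(C\cap C')|\ \ge\ \frac m2+|S\cap T|.$$
For $C\in\mathcal C$, the rank $r_{\mathcal B}(C)$ is $2m/5$ if $C\in\mathcal B$ and $m/2$ otherwise.

We use one probe for each $C\in\mathcal C$. Before rescaling, Alice values goods outside $C$ at 1 and goods in $C$ at $p=(1+t)/5$. It is optimal to give Bob a largest independent subset of $C$, so
$$mW(t)=\frac m2+\frac{pm}2+(1-p)\,r_{\mathcal B}(C)\qquad(0\le t\le3).$$
The slope of $W$ is $1/50$ if $C\in\mathcal B$ and $0$ otherwise. With $\theta=\kappa=1/100$, every probe is regular and $K=(150/\kappa)^2$. If the mechanism has cost at most $q$, where $q\ge1$, then Theorem 1 identifies $\mathcal B$ with probability $9/10$ using $O(qm)$ queries.

For statement 1, identifying an arbitrary subset of $\mathcal C$ with this probability takes at least $|\mathcal C|-1$ bit queries. Hence $q=2^{\Omega(m)}=2^{\Omega(\bar m)}$.

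For statement 2, restrict each copy to $|\mathcal B|\le1$. We have $r_{\{C\}}(T)<r_\emptyset(T)$ exactly when $|T\cap C|>2m/5$ and $|T\setminus C|<m/10$. For a given $T$, this holds for at most one $C\in\mathcal C$. Otherwise two members would satisfy
$$|C\cap C'|\ge|T\cap C|-|T\setminus C'|>3m/10.$$
Apply Lemma 4 with $u=r_\emptyset$, a uniformly random $C$, and $\eta=1/|\mathcal C|$. Again $q=2^{\Omega(\bar m)}$.

It remains to learn the $K$-fold sums of this restricted class with membership and equivalence queries. Start with the hypothesis $r_\emptyset$ on every copy. Given a counterexample, $K$ membership queries locate a copy on which the hypothesis is wrong. The uniqueness just proved identifies that copy's set $C$. At most $K+1$ equivalence queries and $K^2$ membership queries are needed. $\square$

Statement 2 shows that the conversion of [11] cannot in general be strengthened from ex-post equilibrium to dominant strategies, even with a small constant error.

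### 6.2 Polynomial Representations

Lahaie and Parkes elicit sparse polynomials in ex-post equilibrium with polynomially many value and demand queries. This protocol has no dominant-strategy counterpart.

**Theorem 6** *Let $\mathcal V_{m,s}$ consist of the valuations with values in $[0,1]$ that can be written as polynomials in $s$ bits. With value and demand queries, there is no family of $\varepsilon$-dominant, $\varepsilon$-optimal two-agent mechanisms of cost $\mathrm{poly}(m,s,1/\varepsilon)$ for these classes.*

**Proof:** Let $m$ be large and even, and put $\ell=\lfloor\log_2m\rfloor$. Choose uniformly at random a pair of disjoint sets $P,Y\subseteq M$ with $|P|=m/2$ and $|Y|=\ell$. Identifying bundles with their indicator vectors, let
$$u(x)=\frac1m\sum_ix_i,\qquad v(x)=u(x)-\frac1m\prod_{i\in P}x_i\prod_{i\in Y}(1-x_i).$$
Both functions are normalized and monotone, and have at most $2m$ monomials. They differ by $1/m$ on the bundle $P$.

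Fix a bundle $T$ that omits $r$ goods. The event $v(T)\ne u(T)$ requires both $Y\cap T=\emptyset$ and $P\subseteq T$. Its probability is at most
$$\min\{(r/m)^\ell,\,2^{-r}\}\le\max\{m^{-\ell/2},\,2^{-\sqrt m}\}=m^{-\Omega(\log m)}.$$
By Lemma 4, learning to within $1/(3m)$ requires $m^{\Omega(\log m)}$ queries. The family is closed, so Theorem 4 completes the proof. $\square$

### 6.3 XOR Representations

XOR bids fall on the other side of the line, because they are known to be learnable from value and demand queries [10]. The learner in [11, Lemma 2] maintains a manifest valuation $\tilde v\le v$. Quote the prices $\tilde v$, with the empty bundle first in the ordering. The agent returns the empty bundle if $\tilde v=v$, and a counterexample otherwise.

Each equivalence query can thus be simulated without consulting any other agent. Theorem 3 then gives an exact dominant-strategy mechanism with private channels and polynomially many queries. The price of the stronger incentives is that every valuation is learned in full.

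## 7 Conclusions and Future Work

A nearly optimal dominant-strategy mechanism for a replicated market yields a learning algorithm for the underlying valuations. For closed families, this reduces the existence of dominant-strategy approximation schemes to a question about a single agent, with no incentives involved. In these families, any superpolynomial saving of elicitation over learning must rely on a weaker solution concept, such as ex-post equilibrium.

Three questions remain. First, our learner comes from a minimax argument and has a large polynomial overhead. It would be useful to know when a polynomial-time mechanism gives a polynomial-time learner. Second, the conversion needs welfare close to optimal. Some such condition is necessary, since auctioning all goods as one bundle gives two agents half of the optimal welfare without learning. We do not know the ratio at which learning becomes unavoidable. Third, Bob's strategy in Lemma 3 need not be in his own interest. Whether learning remains necessary when truthfulness is required only against undominated strategies is open.
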